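# The Price of Determinism in Black-Box Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

In *black-box smoothing*, an algorithm has oracle access to a 1-Lipschitz function $f:\mathbb R^d\to\mathbb R$ and must supply gradients of a smooth function $\tilde f$ that is within $\epsilon$ of $f$ everywhere. Randomized smoothing does this with gradients that are $O(\sqrt d/\epsilon)$-Lipschitz, but it returns only stochastic estimates. Kornowski and Shamir asked what a deterministic method can achieve. We answer this question up to logarithmic factors: with polynomially many queries, the optimal deterministic smoothness is $\tilde\Theta(d/\epsilon)$. A non-adaptive method based on locality-sensitive hashing attains this bound with $O(d^2\log d)$ function values. The lower bound holds for every deterministic algorithm, including those that are adaptive and nonlinear. We also show that determinism forces the Lipschitz constant of $\tilde f$ up to $d^{1/2-o(1)}$, even if an arbitrary polynomial smoothness is allowed.

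## 1 Introduction

This paper concerns the problem of *smoothing* a function that is available only through an oracle. Given a 1-Lipschitz $f:\mathbb R^d\to\mathbb R$, possibly nonconvex, we would like to work instead with a uniformly close function $\tilde f$ whose gradient is Lipschitz and can be computed from a few queries to $f$.

Nonsmooth objectives are common in learning, and smoothing is the standard way to bring them within reach of gradient methods. The usual technique, *randomized smoothing*, averages $f$ over a ball of radius $\epsilon$. The result is 1-Lipschitz, $\epsilon$-close to $f$, and $O(\sqrt d/\epsilon)$-smooth [DBW12, YNS12]. Lasry–Lions regularization [LL86] attains smoothness $O(1/\epsilon)$, but evaluating it requires global optimization. Kornowski and Shamir [KS22] showed, under mild conditions on the queries, that efficient methods cannot improve the factor $\sqrt d$ by more than logarithmic terms.

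Randomized smoothing, however, never produces the gradient of $\tilde f$ itself. This led Kornowski and Shamir to ask what *deterministic* black-box smoothing can achieve; see also [JKLSZ23, Section 5.1]. Subsequent work has addressed *meaningful* smoothings, which must transfer approximate stationary points of $\tilde f$ back to $f$. Jordan, Kornowski, Lin, Shamir, and Zampetakis [JKLSZ23] ruled out a dimension-free number of queries for these, and Kornowski [Kor26, Corollary 5.4] recently showed that exponentially many are needed. Both results are reductions from the hardness of finding stationary points. They do not determine how smooth a uniform approximation can be.

### 1.1 Our Contributions

We determine the smoothness that deterministic algorithms can achieve with polynomially many queries.

1. We construct a deterministic smoother that reads $O(d^2\log d)$ values of $f$ and produces an $O(d/\epsilon)$-smooth, $O(\sqrt d)$-Lipschitz approximation (Section 2).

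2. Our main result is that every deterministic smoother making $T$ queries has smoothness
$$\Omega\left(\frac{d}{\epsilon\,(\log T+\log^2 d)\log^5 d}\right).$$
Thus removing randomness squares the dependence on the dimension (Section 3).

3. We show that if the query count and the smoothness are both polynomial, then the Lipschitz constant of the approximation must be $d^{1/2-o(1)}$ in the worst case. Our construction is therefore nearly optimal in both parameters at once (Section 3).

4. Both lower bounds rest on a structural lemma about arbitrary functions of a Gaussian vector. If the output is hard to predict at one resolution, then it either changes abruptly under a small perturbation of the input, or generates information much faster at a finer resolution (Section 4).

The lower bounds place no restriction on the location of the queries, on how the answers are combined, or on running time.

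### 1.2 Preliminaries

Throughout, $d\ge2$, norms of vectors are Euclidean, balls are closed, and logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants. Algorithms are assumed to be Borel measurable, and all auxiliary choices are made measurably.

**Oracle access:** A query at $q$ returns the germ of $f$ at $q$. In particular, it reveals $f(q)$ and every derivative or generalized gradient there. Our upper bound uses only values.

**Smoothing:** We require uniform approximation and an exactly computed gradient.

**Definition 1.1** (Deterministic smoother). A deterministic algorithm is a *$(T,\epsilon,L,\Gamma)$-smoother* if for every 1-Lipschitz $f:\mathbb R^d\to\mathbb R$ there is a differentiable $\tilde f$ such that:

- $|\tilde f(x)-f(x)|\le\epsilon$ for all $x$;
- $\nabla\tilde f$ is $L$-Lipschitz and $\tilde f$ is $\Gamma$-Lipschitz;
- on every input $x$, the algorithm makes at most $T$ adaptive queries to $f$ and outputs $\nabla\tilde f(x)$.

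We allow $\Gamma=\infty$. The algorithm need not output $\tilde f(x)$, which only strengthens our lower bounds. Our construction outputs this value as well.

Replacing $f$ by $\epsilon f(\cdot/\epsilon)$ shows that $(T,\epsilon,L,\Gamma)$-smoothers and $(T,1,\epsilon L,\Gamma)$-smoothers are equivalent. We therefore take $\epsilon=1$ in all constructions and proofs.

## 2 Deterministic Smoothing via Locality-Sensitive Hashing

Fixing the seed of randomized smoothing gives a function $\frac1T\sum_i f(x+u_i)$, which in general is not differentiable. The difficulty is that the sample points move with $x$. We instead let nearby inputs share the *same* sample points.

The locality-sensitive hash of Andoni and Indyk [AI06], which builds on [CCGGP98], assigns $x$ to a nearby center in a union of randomly shifted grids. We fix the grids once and average over all nearby centers. Sharing a random choice within a hash bucket was used to derandomize classifiers in [WCL22], and averaging over the centers of random partitions is a standard tool in Lipschitz extension [LN05].

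**Lemma 2.1** (Locally isotropic centers). *There are a locally finite set $Z\subset\mathbb R^d$ and a number $A=O(d^2\log d)$ such that, for every $x$ and every unit vector $v$,*
$$|Z\cap B(x,1)|\le CA,\qquad |Z\cap B(x,1-1/d)|\ge cA,\qquad \sum_{z\in Z\cap B(x,1)}\langle z-x,v\rangle^2\le \frac{CA}{d}.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Our smoothing is
$$\tilde f(x):=\frac{\sum_{z\in Z}w(x-z)f(z)}{\sum_{z\in Z}w(x-z)},\qquad\text{where}\quad w(u):=\chi\big(d(1-\|u\|^2)\big).\tag{1}$$

**Theorem 2.2** (Deterministic smoothing). *For every $\epsilon>0$ there is a non-adaptive $(T,\epsilon,L,\Gamma)$-smoother with*
$$T=O(d^2\log d),\qquad L=O(d/\epsilon),\qquad\Gamma=O(\sqrt d).$$

To see where these bounds come from, note that each weight falls from one to zero across a shell of thickness about $1/d$. By isotropy, any direction of motion has correlation only about $1/\sqrt d$ with the normal of a typical shell. Each derivative therefore costs a factor $\sqrt d$. The proofs are in Appendix A.1.

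## 3 Smoothness Versus Determinism

Construction (1) loses a factor $\sqrt d$ against randomized smoothing in both $L$ and $\Gamma$. An adaptive algorithm might hope to do better by testing whether its sample is representative and replacing it when it is not. We show that no such strategy succeeds.

**Theorem 3.1** (Smoothness lower bound). *Every deterministic $(T,\epsilon,L,\Gamma)$-smoother satisfies*
$$L\ \ge\ \frac{c\,d}{\epsilon\,(\log T+\log^2d)\,\log^5d}.$$

**Theorem 3.2** (Lipschitz lower bound). *Fix $a>0$ and $\gamma\in(0,1)$. For all sufficiently large $d$, every deterministic $(T,\epsilon,L,\Gamma)$-smoother with $T\le d^a$ and $\epsilon L\le d^a$ satisfies $\Gamma\ge d^{1/2-\gamma}$.*

Together with Theorem 2.2, the first bound gives the following.

**Corollary 3.3** (Optimal deterministic smoothness). *For $Cd^2\log d\le T\le d^{O(1)}$, the optimal smoothness of a deterministic smoother is $\tilde\Theta(d/\epsilon)$. Matching the smoothness $O(\sqrt d/\epsilon)$ of randomized smoothing requires $\exp(\tilde\Omega(\sqrt d))$ queries.*

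*Proof sketch of Theorem 3.1.* Draw $x$ from a Gaussian with $\mathbb E\|x\|^2$ a large constant. Starting from $f=0$, we raise $f$ in stages until $f(x)=10$ for most $x$. The average of $\tilde f$ must rise with it. We show that this average changes by only $\tilde O(L\log T/d)$.

The basic move compares a run on $f$ at $x$ with a run on $g$ at a point $x'$ at distance about $\delta$. If one Lipschitz function explains both transcripts, the two outputs come from one smooth function. The linear term of its Taylor expansion averages to zero, so switching from $f$ to $g$ costs $O(L\delta^2)$.

With $\delta^2\approx(\log T)/d$, this move handles queries that jump when $x$ is perturbed. It does not handle queries that follow $x$ closely, such as $x$ itself. For those we condition on a noisy version of $x$ and recurse at a finer resolution, with more stages but much smaller perturbations. At each stage we leave the function unchanged near every point that the algorithm is now likely to query. These points form a sparse set, which the queries we are trying to reach avoid. The costs of successive depths form a geometric series. See Section 4 for the ingredients and Appendix A.6 for the conclusion. ∎

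## 4 Structural Lemmas for Deterministic Smoothers

In this section we fix a $(T,1,L,\Gamma)$-smoother and set
$$\nu:=10^5,\qquad N:=\lceil e^{\log^2d}\rceil,\qquad m:=NT+2,\qquad \ell:=\log m+\log^2d,\qquad\eta:=me^{-\ell}=e^{-\log^2 d}.$$

### 4.1 Comparing Two Functions

Call $f:\mathbb R^d\to[0,10]$ *admissible* if it is $3/8$-Lipschitz, $f(0)=0$, and $f$ vanishes outside $B(0,3\nu)$.

As in the resisting oracles of [JKLSZ23], we make local information uninformative. For admissible $f$, run the smoother on input $x$ and answer each query $q$ with the germ of the constant function $f(q)$. Let $v(x,f)$ be the output, and define
$$G(x,f):=\frac1N\sum_{j=1}^N\big\langle v(jx/N,f),\,x\big\rangle .$$
This Riemann sum plays the role of $\tilde f(x)-\tilde f(0)$. Let $Q_f(x)$ list $0$, $x$, and all queries in these $N$ runs, padded with repetitions to length $m$.

We say that $(x,f)$ and $(x',g)$ are *compatible* if
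$$|f(q)-g(q')|\le\tfrac12\|q-q'\|\qquad\text{for all }q\in Q_f(x),\ q'\in Q_g(x').$$

**Lemma 4.1** (Compatible runs have similar averages). *Let $f,g$ be admissible. For every $x$,*
$$|G(x,f)-f(x)|\le2+\frac{L\|x\|^2}{2N}.\tag{2}$$
*Moreover, if $x,x'\sim\mathcal N(\mu,tI)$ are independent and $\delta^2=dt$, then*
$$\big|\mathbb E\,G(x,f)-\mathbb E\,G(x,g)\big|\le3\min\{L\delta^2,\Gamma\delta\}+14\Pr[(x,f),(x',g)\text{ are incompatible}]+\frac{2L\,\mathbb E\|x\|^2}{N}.$$

The proof is in Appendix A.2.

### 4.2 Predictable and Unpredictable Queries

Let $Q$ map each point of $\mathbb R^d$ to a list of $m$ points. For $k>0$, define the *prediction radius*
$$\operatorname{rad}_Q(q;\mu,t,k):=\min\Big\{r\ge0:\ \Pr_{y\sim\mathcal N(\mu,tI)}\big[\operatorname{dist}(q,Q(y))\le r\big]\ge e^{-k}\Big\}.$$
A small radius means that a query near $q$ is not too surprising.

**Lemma 4.2** (Covering and avoidance). *Fix $Q,\mu,t,k$ and $R>0$, and abbreviate the prediction radius by $\operatorname{rad}(q)$.*

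1. *The function $\operatorname{rad}$ is 1-Lipschitz.*
2. *The set $\{\operatorname{rad}\le R\}$ is covered by at most $me^k$ balls of radius $2R$.*
3. *For any fixed ball of radius $R/2$ and $x\sim\mathcal N(\mu,tI)$, the probability that the ball contains some $q\in Q(x)$ with $\operatorname{rad}(q)>R$ is at most $e^{-k}$.*

The proof is in Appendix A.3.

### 4.3 Unpredictability at Finer Resolutions

We reveal $x\sim\mathcal N(\mu,tI)$ gradually. Let $(b_u)_{u\in[0,1]}$ be a standard Brownian motion in $\mathbb R^d$, and put
$$x=\mu+\sqrt t\,b_1,\qquad \mu_j=\mu+\sqrt t\,b_{1-2^{-j}},\qquad t_j=2^{-j}t.$$
We call the $\mu_j$ *hints*. Given $\mu_0,\dots,\mu_j$, the law of $x$ is $\mathcal N(\mu_j,t_jI)$.

**Lemma 4.3** (Descent). *There is an absolute integer constant $M\ge4$ with the following property. Let $k\ge2M\ell$, $J:=\lfloor\log_2(k/(M\ell))\rfloor$, $\Lambda\ge1$, and $0<r\le R/(MJ\sqrt\Lambda)$. Put*
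$$k_j:=2\Lambda k\,2^{-j}\quad(0\le j<J),\qquad k_J:=\ell .$$
*For every list map $Q$, with probability at least $1-\eta$, every $q\in Q(x)$ with $\operatorname{rad}_Q(q;\mu,t,k)>R$ satisfies*
$$\operatorname{rad}_Q(q;\mu_j,t_j,k_j)>r\qquad\text{for some }j\in\{0,\dots,J\}.$$

Think of $k/t$ as the rate at which a query generates information as $x$ moves. If $j<J$, this rate has grown by a factor of order $\Lambda$, which may be nearly $(R/r)^2$. If $j=J$, resampling only a $2^{-J}$ fraction of the variance of $x$ already displaces the query. The nearly quadratic gain is essential: refining the resolution by a factor $\rho$ multiplies the number of stages by about $\rho$, but divides the cost of each by nearly $\rho^2$.

*Proof sketch.* We follow a regularized negative log-likelihood of $q$ along the Brownian path. If the conclusion fails, this potential starts near $k$ and ends far below $k$. By Itô's formula, some Lipschitz function of $q$ must then be correlated with the unrevealed part of $x$. On the other hand, $q$ is close to a small set at every scale, and chaining through these sets shows that the correlation is small. The ingredients are Lasry–Lions regularization [LL86], the drift representation of entropy (see [Leh13]), and Gaussian chaining [Dud67]. Appendix A.4 has a self-contained proof. ∎

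### 4.4 A Multiscale Inequality

Both lower bounds are instances of one inequality, proved in Appendix A.5.

**Proposition 4.4.** *Let $d$ be sufficiently large and $K:=\lceil2\log_2d\rceil$. Let $H\ge1$ and $\rho\ge8MK$ be integers, and put $\Lambda:=(\rho/(8MK))^2$. Suppose that $\ell\le d$, and that $\log L$ and $H\log(K\rho)$ are at most $\log^{3/2}d$. Then*
$$c\le HK\rho\left[\sum_{n=0}^{H-1}(K\rho)^n\min\left\{\frac{L\ell}{d\Lambda^n},\ \Gamma\sqrt{\frac{\ell}{d\Lambda^n}}\right\}+Ld\left(\frac{K\rho}{\Lambda}\right)^H\right].\tag{3}$$

## 5 Discussion

We close with some remarks on the scope of these results.

**What randomness provides.** A randomized smoother may define $\tilde f(x)$ using all values of $f$ near $x$ and inspect only a few of them. A deterministic smoother must return a gradient that is fully determined by what it inspects. Our results show that this distinction costs a factor of about $\sqrt d$ in both the first and second derivatives, and that adaptivity recovers essentially none of it.

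**Uniform approximation and stationarity.** Theorem 2.2 is consistent with the exponential lower bound of [Kor26], since it makes no promise about stationary points of $f$. Uniform approximation is possible with polynomially many deterministic queries, whereas meaningful smoothing is not.

**Future work.** Our bounds on $L$ differ by a polylogarithmic factor, and we have not determined the best smoothness when $\log T$ is polynomial in $d$. Theorem 2.2 is efficient in queries, but we do not give a polynomial-time method for listing the nearby centers. It would also be interesting to study smoothers whose output may differ from $\nabla\tilde f(x)$ by a constant.

## A Omitted Proofs

### A.1 Deterministic Smoothing

*Proof of Lemma 2.1.* Let $p:=\operatorname{vol}(B(0,1))/4^d$, $n:=\lceil C_0d^2\log d/p\rceil$, and $A:=np$, where $C_0$ is a large constant. Let $Z$ be the union of $n$ independent uniform shifts of $4\mathbb Z^d$. Almost surely these grids are disjoint.

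Put $\gamma:=1/(10d)$. Choose a $\gamma$-net of the torus $\mathbb R^d/4\mathbb Z^d$ and a $1/4$-net of the unit sphere, both of size $e^{O(d\log d)}$. Fix $x$ and $v$ in these nets. Each grid has at most one point in $B(x,1+\gamma)$. It has one with probability $p(1+\gamma)^d$, and that point is then uniform in the ball. Hence
$$|Z\cap B(x,1+\gamma)|,\qquad|Z\cap B(x,1-1/d-\gamma)|,\qquad\sum_{z\in Z\cap B(x,1+\gamma)}\langle z-x,v\rangle^2$$
are sums of independent variables in $[0,2]$, with means $\Theta(A)$, $\Theta(A)$, and $\Theta(A/d)$.

By the Chernoff bound, each sum is within a factor two of its mean except with probability $2e^{-cA/d}$. For large $C_0$, a union bound gives a set $Z$ for which this holds throughout both nets. The operator norm of a positive semidefinite matrix is at most twice its largest quadratic form on a $1/4$-net, so the third sum is $O(A/d)$ for every unit $v$.

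Now let $x'$ be arbitrary. By periodicity we may assume it is within $\gamma$ of a net point $x$. Then $B(x',1)\subseteq B(x,1+\gamma)$ and $B(x',1-1/d)\supseteq B(x,1-1/d-\gamma)$, which gives the two counting bounds. The third follows from $\langle z-x',v\rangle^2\le2\langle z-x,v\rangle^2+2\gamma^2$. ∎

*Proof of Theorem 2.2.* The function (1) is smooth. Its value and derivatives at $x$ are determined by the values of $f$ on $Z\cap B(x,1)$, so $T=O(A)$. Its value is a convex combination of these values, so $|\tilde f(x)-f(x)|\le1$.

For a unit vector $v$, the derivatives of $w$ vanish outside the unit ball and satisfy
$$|\partial_vw(u)|\le Cd\,|\langle u,v\rangle|,\qquad|\partial_v^2w(u)|\le C\big(d+d^2\langle u,v\rangle^2\big).$$
Let $S_i:=\sum_z|\partial_v^iw(x-z)|$. Lemma 2.1 and Cauchy–Schwarz give $S_0\ge cA$, $S_1\le C\sqrt d\,A$, and $S_2\le CdA$.

Subtracting the constant $f(x)$ from $f$ does not change the derivatives of $\tilde f$, and makes $|f(z)|\le1$ on $B(x,1)$. The quotient rule now yields
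$$|\partial_v\tilde f(x)|\le\frac{2S_1}{S_0}=O(\sqrt d),\qquad|\partial_v^2\tilde f(x)|\le C\left(\frac{S_2}{S_0}+\frac{S_1^2}{S_0^2}\right)=O(d).\qquad∎$$

### A.2 Compatible Runs Have Similar Averages

*Proof of Lemma 4.1.* Suppose $(x,f)$ and $(x',g)$ are compatible. The values of $f$ on $Q_f(x)$ and of $g$ on $Q_g(x')$ define a $1/2$-Lipschitz function $\phi$ on a finite set $P$. Choose $\sigma>0$ at most one quarter of every distance between distinct points of $P$, and set
$$F(y):=\min_{p\in P}\big\{\phi(p)+(\|y-p\|-\sigma)_+\big\}.$$
This function is 1-Lipschitz. It equals $\phi(p)$ on $B(p,\sigma)$, because there the term of any $p'\ne p$ is at least $\phi(p)+\frac12\|p-p'\|-2\sigma\ge\phi(p)$.

All the simulated runs are therefore true runs on $F$. Writing $\tilde F$ for its smoothing, we have $v(x,f)=\nabla\tilde F(x)$, and the error bound for Riemann sums gives
$$\big|G(x,f)-(\tilde F(x)-\tilde F(0))\big|\le\frac{L\|x\|^2}{2N}.\tag{4}$$
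The same statements hold for $(x',g)$.

The pairs $(x,f)$ and $(x',f)$ are always compatible. This shows that $v(\cdot,f)$ is $L$-Lipschitz. It also gives (2), since $F(x)=f(x)$ and $F(0)=0$.

For compatible pairs, (4) and Taylor's theorem imply
$$\big|G(x',g)-G(x,f)-\langle v(\mu,f),x'-x\rangle\big|\le\frac L2\|x'-x\|^2+L\|x-\mu\|\|x'-x\|+\frac{L(\|x\|^2+\|x'\|^2)}{2N}.$$
For incompatible pairs, apply this inequality to $(x,f)$ and $(x',f)$, and add the bound
$$|G(x',g)-G(x',f)|\le14+L\|x'\|^2/N,\tag{5}$$
which follows from (2).

Now take expectations. The inner product has mean zero, and the first two terms on the right have total mean at most $(1+\sqrt2)L\delta^2$. This proves the claim with $3L\delta^2$. Using $|\tilde F(x')-\tilde F(x)|\le\Gamma\|x'-x\|$ in place of Taylor's theorem proves it with $3\Gamma\delta$. ∎

### A.3 Covering and Avoidance

*Proof of Lemma 4.2.* The first claim holds because $\operatorname{dist}(q,Q(y))$ is 1-Lipschitz in $q$ for every $y$.

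For the second, consider points of $\{\operatorname{rad}\le R\}$ at pairwise distances greater than $2R$. The balls of radius $R$ around them are disjoint, so $Q(y)$ meets at most $m$ of them. Each is met with probability at least $e^{-k}$. There are thus at most $me^k$ such points, and a maximal collection gives the cover.

For the third, we may assume the ball contains a point $q_0$ with $\operatorname{rad}(q_0)>R$. The ball is then contained in $B(q_0,R)$, which $Q(x)$ meets with probability less than $e^{-k}$. ∎

### A.4 Descent

*Proof of Lemma 4.3.* Replacing $Q$ by $y\mapsto Q(\mu+\sqrt t\,y)$, assume $\mu=0$ and $t=1$. Constants in this proof do not depend on $M$.

Fix a position in the list and let $q=q(x)$ be the entry in that position. Let $E$ be the event that $\operatorname{rad}_Q(q;0,1,k)>R$ and $\operatorname{rad}_Q(q;\mu_j,t_j,k_j)\le r$ for all $0\le j\le J$. By a union bound over positions, it suffices to prove $\Pr[E]\le e^{-\ell}$. Suppose otherwise. Write $\mathbb E_E$ for expectation conditioned on $E$, and $\|X\|_E:=(\mathbb E_EX^2)^{1/2}$.

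By Lemma 4.2, there is a nonempty set $P_j$ of at most $me^{k_j}$ points, determined by $\mu_j$, whose $2r$-neighborhood contains $\{\operatorname{rad}_Q(\cdot\,;\mu_j,t_j,k_j)\le r\}$. Let $q_j$ be a point of $P_j$ nearest to $q$. On $E$ we have $\|q_j-q\|\le2r$ for every $j$. Note that $q_0$ is a function of $x$ alone.

**Step 1: a regularized potential.** Put $\beta:=8k/R^2$. For $s>0$ and $a,z\in\mathbb R^d$, define
$$\Phi(s,a,z):=-\log\ \mathbb E_{y\sim\mathcal N(a,sI)}\ \frac1m\sum_{p\in Q(y)}e^{-\beta\|p-z\|^2/2},$$
$$U(s,a,z):=\max_{a',z'}\Big\{\Phi(s,a+a',z+z')-\frac{\|a'\|^2}{s}-\beta\|z'\|^2\Big\}.$$
The function $\Phi$ is smooth and nonnegative. For fixed $s$, use the coordinates $\xi=(a/\sqrt s,\sqrt\beta\,z)$, in which the penalty is the squared norm of the displacement. Since $e^{-\Phi+\|\xi\|^2/2}$ is the Laplace transform of a positive measure, it is log-convex, so $\nabla_\xi^2\Phi\preceq I$.

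The objective defining $U$ is therefore strongly concave. Its maximizer is unique and, by the implicit function theorem, smooth in $(s,a,z)$. Nonnegativity and the Hessian bound give $\|\nabla_\xi\Phi\|^2\le2\Phi$, and hence
$$\Phi\le U\le\Phi+\tfrac12\|\nabla_\xi\Phi\|^2\le2\Phi.\tag{6}$$

Let $S$ be the value of $\nabla^2_\xi\Phi$ at the maximizing point. Differentiating the optimality condition gives $\nabla_\xi^2U=S(I-S/2)^{-1}$. Because $S\preceq I$, this matrix dominates $S$ and has operator norm at most $2$. In particular,
$$z\mapsto\nabla_aU(s,a,z)\quad\text{is }2\sqrt{\beta/s}\text{-Lipschitz}.\tag{7}$$

The heat equation gives $\partial_s\Phi=\frac12\Delta_a\Phi-\frac12\|\nabla_a\Phi\|^2$. Evaluating derivatives of $\Phi$ at the maximizing point, the envelope theorem gives $\nabla_aU=\nabla_a\Phi=2a'/s$ and $\partial_sU=\partial_s\Phi+\|a'\|^2/s^2$. Since $\Delta_aU\ge\Delta_a\Phi$, we obtain
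$$-\partial_sU+\tfrac12\Delta_aU\ \ge\ \tfrac14\|\nabla_aU\|^2.\tag{8}$$

**Step 2: the potential drops on $E$.** Suppose $E$ occurs. For $y\sim\mathcal N(0,I)$, except with probability $e^{-k}$, every point of $Q(y)$ is at distance at least $R-2r\ge R/2$ from $q_0$. Thus $\Phi(1,0,q_0)\ge k-\log2$.

For $y\sim\mathcal N(\mu_J,t_JI)$, with probability at least $e^{-\ell}$, some point of $Q(y)$ is within $3r$ of $q_0$. Thus $\Phi(t_J,\mu_J,q_0)\le2\ell+36kr^2/R^2$. Using (6), $1\le\ell\le k/M$, and $r\le R/M$, we conclude that on $E$,
$$U(1,0,q_0)-U(t_J,\mu_J,q_0)\ge k-Ck/M.\tag{9}$$

**Step 3: the drop implies a correlation.** Conditioned on $x$, the path $b$ is a Brownian bridge:
$$db_u=\frac{x-b_u}{1-u}\,du+d\tilde b_u,$$
where $\tilde b$ is a standard Brownian motion. Define
$$W_s(z):=-\nabla_aU(s,b_{1-s},z),\qquad V_s:=\frac{x-b_{1-s}}{s}.$$
Itô's formula and (8) give
$$U(1,0,q_0)-U(t_J,\mu_J,q_0)\le\int_{t_J}^1\Big(\langle W_s(q_0),V_s\rangle-\tfrac18\|W_s(q_0)\|^2\Big)ds+\mathcal M,\tag{10}$$
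where
$$\mathcal M:=\int_0^{1-t_J}\langle W_{1-u}(q_0),d\tilde b_u\rangle-\frac18\int_0^{1-t_J}\|W_{1-u}(q_0)\|^2du.$$
The variable $e^{\mathcal M/4}$ is a stochastic exponential, so its mean is at most one. By Jensen's inequality, $\mathbb E_E\mathcal M\le4\ell\le4k/M$.

**Step 4: the correlation is small.** We use the following fact. Let $\mathcal Y$ be a random set of at most $e^\kappa$ vectors, where $\kappa\ge0$, and let $\zeta\sim\mathcal N(0,\sigma^2I)$ be independent of it. Then there is a variable $X\ge0$ with
$$\langle Y,\zeta\rangle\le\|Y\|X\ \text{ for all }Y\in\mathcal Y,\qquad\|X\|_E\le C\sigma\sqrt{\kappa+\ell}.\tag{11}$$
Indeed, the least such $X$ satisfies $\mathbb E\,e^{X^2/(4\sigma^2)}\le\sqrt2\,e^\kappa$. Conditioning on $E$ multiplies this bound by at most $e^\ell$, and Jensen's inequality gives (11).

Fix $s\in(t_J,1)$ and choose $j\ge1$ with $t_j<s\le t_{j-1}$. Write $Y_i:=W_s(q_i)$. By (7), on $E$ any two of these vectors differ by at most
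$$\omega_s:=8r\sqrt{\beta/s}\le C\frac rR\sqrt{\frac ks}.$$
Now telescope:
$$\begin{aligned}\langle Y_0,V_s\rangle={}&\langle Y_0,V_s-V_{t_j}\rangle+\sum_{i=j}^{J-1}\langle Y_i,V_{t_i}-V_{t_{i+1}}\rangle+\langle Y_J,V_{t_J}\rangle\\&+\langle Y_0-Y_j,V_{t_j}\rangle+\sum_{i=j}^{J-1}\langle Y_i-Y_{i+1},V_{t_{i+1}}\rangle.\end{aligned}$$

Consider the first line. For $s''<s'$, a covariance computation shows that $V_{s'}-V_{s''}$ has law $\mathcal N(0,(1/s''-1/s')I)$ and is independent of the pair $(x,(b_u)_{u\le1-s'})$. In every term except the last, the first argument is determined by this pair, so (11) applies with $\kappa=0$.

In the last term, $Y_J$ belongs to the set $W_s(P_J)$, which has size at most $e^{2\ell}$. This set is determined by the path up to time $1-t_J$, so it is independent of $V_{t_J}\sim\mathcal N(0,I/t_J)$. Hence on $E$ the first line is at most $(\|Y_0\|+\omega_s)\,\Xi$, where $\Xi\ge0$ and
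$$\|\Xi\|_E\le C\sum_{i\le J}\sqrt{\ell/t_i}\le C\sqrt{\ell\,2^J}\le C\sqrt{k/M}.$$

Consider the second line. The vector $Y_i-Y_{i+1}$ belongs to $W_s(P_i)-W_s(P_{i+1})$. This set is independent of $V_{t_{i+1}}$, and the logarithm of its size is at most $2\ell+k_i+k_{i+1}\le C\Lambda kt_{i+1}$. Similarly, $Y_0-Y_j$ belongs to a set independent of $V_{t_j}$ whose size has logarithm at most $C\Lambda k$. Hence on $E$ the second line is at most $\omega_s\Theta$, where $\Theta\ge0$ and
$$\|\Theta\|_E\le C\sqrt{\Lambda k}\,\big(s^{-1/2}+J\big).$$

Since $\|Y_0\|\Xi-\|Y_0\|^2/8\le2\Xi^2$, the integrand of (10) is at most $2\Xi^2+\omega_s(\Xi+\Theta)$ on $E$. The conditional mean of this bound is at most
$$\frac{Ck}M+C\,\frac rR\,k\sqrt\Lambda\,\Big(\frac1s+\frac J{\sqrt s}\Big).$$
Its integral over $s\in(2^{-J},1)$ is at most $Ck/M+CkJ\sqrt\Lambda\,r/R\le Ck/M$.

Taking conditional expectations in (9) and (10) now gives $k\le Ck/M$. This is a contradiction once $M$ is a sufficiently large constant. ∎

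### A.5 The Multiscale Inequality

*Proof of Proposition 4.4.* Set
$$\theta:=\frac1{8HK\rho},\qquad R_n:=80\rho^{-n},\qquad\tau_n:=\frac{\nu^2}{d^2\Lambda^n}.$$
For $0\le n\le H$, a *task of depth $n$* is a tuple $(f,g,\mu,t,k)$ such that:

- $k\ge\ell$ and $t=k\tau_n$;
- $f$ and $g$ are admissible, with Lipschitz constants at most $\frac14+\frac n{8H}$;
- $\|f-g\|_\infty\le\theta R_n$;
- $f(q)=g(q)$ whenever $\operatorname{rad}_{Q_f}(q;\mu,t,k)\le R_n$.

Its *gap* is $|\mathbb E\,G(x,f)-\mathbb E\,G(x,g)|$, where $x\sim\mathcal N(\mu,tI)$.

**Moves.** Given admissible functions $h$ and $f$, a *move of $h$ toward $f$* with parameters $(\mu,t,k,R)$ produces
$$h^+:=\operatorname{median}\big(h-\theta R\psi,\ f,\ h+\theta R\psi\big),\qquad\psi(q):=\min\Big\{1,\Big(\frac{\operatorname{rad}_{Q_h}(q;\mu,t,k)}R-1\Big)_+\Big\}.$$
The definition and Lemma 4.2 give three properties.

- **(M1)** The value $h^+(q)$ lies between $h(q)$ and $f(q)$ and is within $\theta R$ of $h(q)$. It equals $h(q)$ whenever $\operatorname{rad}_{Q_h}(q;\mu,t,k)\le R$.
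- **(M2)** $\operatorname{Lip}(h^+)\le\max\{\operatorname{Lip}(f),\operatorname{Lip}(h)+\theta\}$.
- **(M3)** Outside at most $me^k$ *blocked balls* of radius $4R$, we have $|h^+-f|=(|h-f|-\theta R)_+$.

**Reducing a task.** We claim that a task of depth $n$ has at most $K\rho$ random children of depth $n+1$, and none if $n=H$, such that
$$\text{gap}\le\mathbb E\sum_{\text{children}}\text{gap}+Ca_n+14(K\rho+2)\eta+\frac{2L\,\mathbb E\|x\|^2}N.\tag{12}$$
Here
$$a_n:=\min\left\{\frac{L\ell}{d\Lambda^n},\ \Gamma\sqrt{\frac\ell{d\Lambda^n}}\right\}\quad(n<H),\qquad a_H:=\frac{Ld}{\Lambda^H}.$$
Write $R=R_n$. There are three cases.

*Case 1: $k>d^2$.* Every point at which $f\ne g$ lies in $B(0,3\nu)$ and has prediction radius greater than $R$. Cover $B(0,3\nu)$ by at most $(1+12\nu/R)^d$ balls of radius $R/2$. By Lemma 4.2, the probability that $f\neq g$ somewhere on $Q_f(x)$ is at most
$$(1+12\nu/R)^de^{-d^2}\le e^{-d}\le\eta,$$
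where we used $\log(1/R)\le\log^{3/2}d$. If $f=g$ on $Q_f(x)$, the simulated runs coincide and $G(x,f)=G(x,g)$. Together with (5), this proves (12) with no children.

*Case 2: $k\le d^2$, and either $n=H$ or $k<2M\ell$.* Draw $x,x'\sim\mathcal N(\mu,tI)$ independently. Condition on $x'$ and apply Lemma 4.2 to the $m$ balls of radius $R/2$ around $Q_g(x')$. Except with probability $me^{-k}\le\eta$, every $q\in Q_f(x)$ either has $f(q)=g(q)$ or is at distance more than $R/2$ from $Q_g(x')$.

The runs are then compatible, because $g$ is $3/8$-Lipschitz and $\theta R\le\frac18\cdot\frac R2$. Moreover, $dt\le2M\ell d\tau_n$ if $n<H$, and $dt\le d^3\tau_H$ if $n=H$. Lemma 4.1 proves (12) with no children.

*Case 3: $n<H$ and $2M\ell\le k\le d^2$.* Put $r:=8R_{n+1}=R/(MK\sqrt\Lambda)$. Define $J$, $k_j$, and the hints as in Lemma 4.3. Since $J\le K$, that lemma applies to $Q_f$.

Start with $h=g$. In phases $j=0,\dots,J-1$, perform $\rho$ successive moves toward $f$, each with parameters
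$$(\mu_j,\ t_j,\ k_j/2,\ R_{n+1}).$$
Each move uses the query map of the current function. All functions and blocked balls of phase $j$ are determined by $\mu_0,\dots,\mu_j$.

Every move gives a task $(h,h^+,\mu_j,t_j,k_j/2)$ of depth $n+1$. Indeed, $k_j/2\ge\ell$ and $t_j=(k_j/2)\tau_{n+1}$. By (M2), the at most $K\rho$ moves add at most $K\rho\theta=1/(8H)$ to the Lipschitz bound. The other requirements follow from (M1). These tasks are the children.

Let $h^*$ be the final function. Since $x$ has law $\mathcal N(\mu_j,t_jI)$ given $\mu_0,\dots,\mu_j$, telescoping gives
$$\big|\mathbb E\,G(x,h^*)-\mathbb E\,G(x,g)\big|\le\mathbb E\sum_{\text{children}}\text{gap}.\tag{13}$$

It remains to compare $h^*$ with $f$. Given all the hints, draw $x'\sim\mathcal N(\mu_J,t_JI)$ independently of $x$. We exclude the following events.

1. The conclusion of Lemma 4.3 fails for $Q_f$. This has probability at most $\eta$.
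2. For some $j<J$, a point $q\in Q_f(x)$ with $\operatorname{rad}_{Q_f}(q;\mu_j,t_j,k_j)>r$ lies in a blocked ball of phase $j$. These balls have radius $r/2$. Conditioning on $\mu_0,\dots,\mu_j$ and using Lemma 4.2, the probability is at most $me^{k_j/2}e^{-k_j}\le\eta$ per move.
3. A point $q\in Q_f(x)$ with $\operatorname{rad}_{Q_f}(q;\mu_J,t_J,\ell)>r$ lies within $r/2$ of $Q_{h^*}(x')$. Conditioning on the hints and $x'$, Lemma 4.2 bounds the probability by $me^{-\ell}=\eta$.

Their total probability is at most $(K\rho+2)\eta$. Suppose none occurs, and let $q\in Q_f(x)$ satisfy $h^*(q)\ne f(q)$.

By (M1), $g(q)\ne f(q)$, so $\operatorname{rad}_{Q_f}(q;\mu,t,k)>R$. Lemma 4.3 supplies an index $j$ at which the prediction radius of $q$ exceeds $r$. If $j<J$, then $q$ avoids all blocked balls of phase $j$. By (M3), that phase closes any difference of size up to $\rho\theta R_{n+1}=\theta R$. This would force $h^*(q)=f(q)$. Hence $j=J$, and $q$ is at distance more than $r/2$ from $Q_{h^*}(x')$.

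Since $h^*$ is $3/8$-Lipschitz and $\|h^*-f\|_\infty\le\theta R\le\frac18\cdot\frac r2$, the pairs $(x,f)$ and $(x',h^*)$ are compatible. Apply Lemma 4.1 conditionally on the hints, noting that $t_J\le2M\ell\tau_n$. Averaging over the hints and adding (13) proves (12).

**Raising the function.** Let $f^\star$ be the radial function that equals $0$ for $\|x\|\le\nu/4$ and for $\|x\|\ge3\nu$, equals $10$ for $\nu/2\le\|x\|\le2\nu$, and is linear in $\|x\|$ on the two remaining intervals.

Start from the zero function and perform $HK\rho$ moves toward $f^\star$ with parameters $(0,\nu^2/d,d,R_0)$. By (M2), all the resulting functions have Lipschitz constant at most $40/\nu+1/8\le1/4$. Since $d\ge\ell$, each move is a task of depth zero.

Let $\bar f$ be the final function, and let $x\sim\mathcal N(0,(\nu^2/d)I)$. Because $HK\rho\cdot\theta R_0=10$, we have $\bar f=f^\star$ outside all blocked balls. Each of these balls has radius $320$. Multiplying its volume by the maximum Gaussian density shows that it contains $x$ with probability at most
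$$(320\sqrt e/\nu)^d\le e^{-5d}.$$
There are at most $HK\rho\,me^d\le HK\rho\,e^{2d}$ blocked balls. Also, $\|x\|\in[\nu/2,2\nu]$ with probability $1-o(1)$. Hence $\mathbb E\,\bar f(x)\ge9$ for large $d$, and (2) gives
$$\mathbb E\,G(x,\bar f)-\mathbb E\,G(x,0)\ge5-L\nu^2/N\ge4.$$
The gaps of the depth-zero tasks therefore sum to at least $4$.

**Summing the costs.** Apply (12) recursively. There are at most $HK\rho\,(K\rho)^n$ tasks at depth $n$, and at most $\exp(O(\log^{3/2}d))$ in total. The shape of the recursion depends only on the values of $k$, so it is deterministic.

At each task, averaging over the hints of its ancestors restores the law $\mathcal N(0,(\nu^2/d)I)$ of $x$. The last two terms of (12) thus average to
$$14(K\rho+2)\eta+2L\nu^2/N\le\exp\big(O(\log^{3/2}d)-\log^2d\big),$$
and their sum over all tasks is $o(1)$. We conclude that
$$3\le C\,HK\rho\sum_{n=0}^H(K\rho)^na_n,$$
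which is (3). ∎

### A.6 The Lower Bounds

*Proof of Theorem 3.1.* First take $f(x)=|x_1|$. Uniform approximation and smoothness give
$$4\le\tilde f(4e_1)+\tilde f(-4e_1)-2\tilde f(0)\le16L,$$
so $L\ge1/4$. Since $\ell=O(\log T+\log^2d)$, this proves the theorem when $d$ is bounded or $\ell>d$. The theorem is also immediate when $L>d$.

In the remaining case, apply Proposition 4.4 with $H=K$ and $\rho=128M^2K^3$. Then $\Lambda=2K\rho$ and $H\log(K\rho)=O(\log d\log\log d)$. Because $2^K\ge d^2$, inequality (3) gives
$$c\le K^2\rho\left(\frac{2L\ell}d+\frac{Ld}{2^K}\right)\le C\,\frac{L\,\ell\log^5d}{d}.$$
Rearranging proves the theorem. ∎

*Proof of Theorem 3.2.* Apply Proposition 4.4 with $\rho=\lceil d^{\gamma/2}\rceil$ and the constant $H=\lceil4(a+2)/\gamma\rceil$. For large $d$ its hypotheses hold, $\ell=O(\log^2d)$, and
$$\frac{K\rho}{\sqrt\Lambda}=8MK^2,\qquad\frac{K\rho}\Lambda=\frac{64M^2K^3}\rho\le d^{-\gamma/4}.$$
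The last term of (3), including its prefactor, is at most $HK\rho\,d^{a+1}d^{-(a+2)}=o(1)$. Bounding each minimum by its second entry yields
$$\frac c2\le H^2K\rho\,(8MK^2)^H\,\Gamma\sqrt{\ell/d}.$$
Thus $\Gamma\ge d^{1/2-\gamma/2}/(\log d)^{O_{a,\gamma}(1)}$, which exceeds $d^{1/2-\gamma}$ for sufficiently large $d$. ∎
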